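# Minimax rates of bandwidth selection for multivariate local linear regression

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how accurately the asymptotically optimal bandwidth for local linear regression on $d$ random regressors can be estimated. The regression function has Hölder smoothness $s>2$ and non-degenerate curvature, and the design density is positive with smoothness $\beta\ge2$. The variance function is only bounded and continuous, and the errors have four moments. When the risk is weighted by a smooth function supported inside the design region, the minimax relative error, in probability, is of order $n^{-\rho}$ with

$$\rho=\min\Big\{\frac12,\ \frac{4(s-2)}{4s+d},\ \frac{2\beta}{2\beta+d}\Big\}.$$

This holds for scalar, diagonal and full bandwidth matrices. For $s=4$ and $\beta=2$ it raises the exponent $2/(d+6)$ of Yang and Tschernig to $8/(d+16)$ when $d\le8$ and to $4/(d+4)$ when $d\ge8$. At that smoothness, if the weight is the indicator of a cube, the exact exponent is $\min\{1/3,4/(d+4)\}$. For smooth weights and $\rho$ above a prescribed positive number, a selector that does not know $s$ or $\beta$ loses at most a factor $\log\log n$.

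*Keywords*: Adaptation; Bandwidth matrix; Functional estimation; Minimax lower bound; Plug-in bandwidth; Random design; U-statistics

## 1. Introduction

The bandwidth that minimizes the asymptotic risk of a smoother depends on unknown functionals, and a selector is commonly judged by the rate at which its relative error vanishes. For density estimation, Hall and Marron (1991) gave lower bounds, and Wu and Tsai (2004) constructed root-$n$ selectors in every dimension for sufficiently smooth densities. For regression on one variable, the plug-in (PI) rule of Ruppert *et al.* (1995) has relative error of order $n^{-2/7}$. With enough smoothness, Härdle *et al.* (1992) reached the root-$n$ rate, as did Huang and Fan (1999) for the curvature functional.

For $d$ regressors, Yang and Tschernig (1999) introduced a PI selector of a diagonal bandwidth. Their theorem 2 gives the relative error $O_p(n^{-2/(d+6)})$ when the regression function has four continuous derivatives, the design density has two and the variance function is continuous. Li and Racine (2004) obtained the exponent $\min(d/2,2)/(d+4)$ for cross-validation, which is the better of the two when $d\ge4$. We know of no faster rate at this smoothness for several regressors, and of no matching lower bound.

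In this paper we find the best possible rate in every dimension. Table 1 compares the exponents at the smoothness of Yang and Tschernig. We impose their conditions on a neighbourhood of the support of the weight function, and we require a fourth moment of the errors, which their proof also uses. They state no regularity condition for the weight. We treat smooth weights and weights with jumps separately, because the attainable rates differ. For smooth weights we also cover all regression smoothness $s>2$ and all design smoothness $\beta\ge2$.

**Table 1.** Exponent of $n^{-1}$ in the relative error, for $s=4$ and $\beta=2$

| | $d=1$ | $d=2$ | $d=4$ | $d=8$ | $d=16$ |
|---|---|---|---|---|---|
| Yang and Tschernig (1999) | 2/7 | 1/4 | 1/5 | 1/7 | 1/11 |
| Li and Racine (2004) | 1/10 | 1/6 | 1/4 | 1/6 | 1/10 |
| Minimax, smooth weight (theorem 2) | 8/17 | 4/9 | 2/5 | 1/3 | 1/5 |
| Minimax, indicator of a cube (theorem 5) | 1/3 | 1/3 | 1/3 | 1/3 | 1/5 |

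The random design gives the problem a feature that density estimation lacks. The variance term of the risk is a Lebesgue integral of the variance function, so its estimation involves the reciprocal of the design density. For the minimax rows of Table 1, beyond dimension 8 it is this term, and not the curvature, that limits every selector.

Several of our tools are borrowed. The exponent $4(s-2)/(4s+d)$, and the correction of a pilot estimate by U-statistics, come from the theory of integral functionals of a density (Bickel and Ritov, 1988; Birgé and Massart, 1995). Our estimators are second-order estimators in the spirit of Robins *et al.* (2008), and they use the twicing kernels of Newey *et al.* (2004). Corrected inverse density weighting was studied by Delyon and Portier (2016). One lower bound adapts the missing data construction of Robins *et al.* (2009), whose exponent formally becomes $2\beta/(2\beta+d)$ when one nuisance function has no smoothness. Another uses moment matching as in Wang *et al.* (2008). Aronow and Lopatto (2026) showed, for a related variance problem, that a rough design can make the classical exponent unattainable. The main work here is to show that, for $\beta\ge2$, estimating the design density costs nothing beyond the exponent $2\beta/(2\beta+d)$, although the functionals contain derivatives.

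Section 2 describes the optimal bandwidth and Section 3 states the main theorem. Section 4 constructs the functional estimators, and Section 5 tunes them when the smoothness is unknown. Section 6 concludes. Weights with jumps are the subject of Appendix A, and Appendix B gives the formal assumptions and the proofs.

## 2. Background

We observe $n$ independent copies of $Z=(X,Y)$, where $X\in\mathbb R^d$ has density $p$ and

$$Y=f(X)+g(X)\epsilon .$$

The error $\epsilon$ is independent of $X$, with mean 0 and variance 1. The risk is weighted by $wp$. Here $w\ge0$ is known and bounded, is bounded away from 0 on some ball, and vanishes outside a compact subset $S$ of a bounded open set $\Omega$.

Let $\mathcal H$ be a linear space of symmetric $d\times d$ matrices that contains the identity $I$, such as the scalar matrices, the diagonal matrices or all symmetric matrices. A bandwidth is a positive definite $H\in\mathcal H$. The bandwidth vector of Yang and Tschernig (1999) corresponds to $H=\operatorname{diag}(h_1^2,\dots,h_d^2)$. We write $|H|$ for the determinant and $\|H\|$ for the Frobenius norm.

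Consider the local linear estimator with a product kernel built from a symmetric, compactly supported probability density $K$ with variance $\sigma_K^2$. Its asymptotic mean integrated squared error is (Ruppert and Wand, 1994)

$$\mathrm{AMISE}(H)=\frac{\sigma_K^4}{4}\,q(H)+\frac{\|K\|_2^{2d}B}{n|H|^{1/2}},$$

where

$$q(H)=\int\{\operatorname{tr}(H\nabla^2f)\}^2wp,\qquad B=\int g^2w .$$

The target is its minimizer $H_{\rm opt}$. Substituting $H=n^{-2/(d+4)}M$ shows that $H_{\rm opt}=n^{-2/(d+4)}M(q,B)$, where $M(q,B)$ minimizes

$$F(M)=\frac{\sigma_K^4}{4}\,q(M)+\|K\|_2^{2d}B|M|^{-1/2} \tag{2.1}$$

over positive definite $M\in\mathcal H$. The next result carries the convexity argument in theorem 1 of Yang and Tschernig (1999) over to a general $\mathcal H$.

**Theorem 1.** Fix $L_1>0$. Consider the pairs $(q,B)$ such that $1/L_1\le B\le L_1$, $q$ is a non-negative quadratic form on $\mathcal H$ of norm at most $L_1$, and $q(M)\ge\|M\|^2/L_1$ for all non-negative definite $M\in\mathcal H$. On this set $M=M(q,B)$ exists, is unique, has eigenvalues bounded away from 0 and $\infty$, and is a Lipschitz function of $(q,B)$. It satisfies

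$$\sigma_K^4\,q(M)|M|^{1/2}=d\|K\|_2^{2d}B. \tag{2.2}$$

Let $D$ and $D'$ range over the operators $\partial^2/\partial x_\lambda\partial x_\mu$. The coefficients of $q$ are

$$C_{DD'}=\int Df\;D'f\;wp .$$

We collect these numbers and $B$ in a vector $\theta$.

## 3. Bandwidth selection

Section 4 defines an estimator $\hat\theta$. From its entries we form a quadratic form on $\mathcal H$ and replace the negative eigenvalues of this form by 0. Calling the result $\hat q$, we put

$$\hat H=n^{-2/(d+4)}M(\hat q,\hat B). \tag{3.1}$$

If the minimizer is not defined, we use $I$ in its place.

The class $\mathcal P(s,\beta,L)$ is defined by assumptions 1–3 of Appendix B. In brief, on $\Omega$ the function $f$ has Hölder smoothness $s$, the density $p$ is bounded below and has Hölder smoothness $\beta$, and $g$ is bounded and continuous. Further, $E(\epsilon^4)$ is finite, $B>0$, and $q$ is positive on the non-zero non-negative definite matrices in $\mathcal H$. The constant $L$ quantifies these conditions. Put

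$$\rho=\rho(s,\beta)=\min\Big\{\frac12,\ \frac{4(s-2)}{4s+d},\ \frac{2\beta}{2\beta+d}\Big\}. \tag{3.2}$$

**Theorem 2.** Let $d\ge1$, $s>2$ and $\beta\ge2$, and let $w$ be infinitely differentiable.

(a) For every $L$, uniformly over $\mathcal P(s,\beta,L)$,

$$\hat H=H_{\rm opt}\{I+O_p(n^{-\rho})\}.$$

(b) If $L$ is sufficiently large, there is a $\gamma>0$ such that

$$\liminf_{n\to\infty}\ \inf_{\tilde H}\ \sup_{P\in\mathcal P(s,\beta,L)}P\big(\|H_{\rm opt}^{-1}\tilde H-I\|\ge\gamma n^{-\rho}\big)>0,$$

where the infimum is over all selectors. This remains true if the errors are known to be normal.

In the diagonal case, taking square roots gives the same relative rate for each $h_\lambda$. Two consequences are read off from equation (3.2).

**Corollary 1.** Under the conditions of theorem 2, with $L$ sufficiently large, the minimax exponent for $s=4$ and $\beta=2$ is $8/(d+16)$ if $d\le8$ and $4/(d+4)$ if $d\ge8$. For general $s>2$ and $\beta\ge2$, the root-$n$ rate is uniformly attainable if and only if $s\ge4+d/4$ and $\beta\ge d/2$.

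## 4. Functional estimation

Fix an integer $m\ge s+\beta$. Let $J^0$ be an even, infinitely differentiable, compactly supported function on $\mathbb R^d$ with integral 1 and vanishing moments of orders $1,\dots,m$. Put $J=2J^0-J^0*J^0$. With $J_\eta(x)=\eta^{-d}J(x/\eta)$, and likewise for $J^0_\eta$, define

$$T_\eta\varphi=J_\eta*\varphi,\qquad \Delta_\eta\varphi=\varphi-J^0_\eta*\varphi .$$

These operators are self-adjoint and commute with differentiation, and $\varphi-T_\eta\varphi=\Delta_\eta^2\varphi$. We use five auxiliary bandwidths:

$$b=\Big(\frac{\log^2n}{n}\Big)^{1/(2s+d)},\qquad c=n^{-1/(2\beta+d)},$$

$$h=n^{-2(1-\rho)/(d+8)},\qquad k=n^{-2(1-\rho)/(d+4)},\qquad \ell=n^{-2(1-\rho)/d}.$$

The first half of the sample provides two pilot estimates. The estimate $\hat p$ is the kernel density estimate with kernel $J_c$. To estimate $f$, split this half into $\lceil\log^2n\rceil$ groups of equal size, discarding any remainder, and partition $\mathbb R^d$ into cubes of side $b$. On each cube contained in $\Omega$, fit a polynomial of degree $m$ by least squares to each group, using 0 if the fit is not unique. Let $\tilde f$ be the pointwise median of the fits, and let it be 0 on the other cubes. Put $\hat f=T_b\tilde f$. The median, a device of Nemirovsky and Yudin (1983), gives uniform accuracy without high moments of $\epsilon$.

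With $r=f-\hat f$ we have the exact decomposition

$$C_{DD'}=\int wp\,D\hat f\,D'\hat f+\Lambda_{DD'}+\Lambda_{D'D}+\Gamma_{DD'},$$

where

$$\Lambda_{DD'}=\int wp\,Dr\,D'\hat f,\qquad\Gamma_{DD'}=\int wp\,Dr\,D'r .$$

The second half of the sample is used to estimate each term. Let $\mathbb U$ denote the average over ordered pairs $i\ne j$ from this half, and put

$$R_i=Y_i-\hat f(X_i),\qquad W_i=R_i/\hat p(X_i),\qquad G=wD'\hat f,\qquad A=DT_k(G\hat p).$$

Define

$$\hat\Lambda_{DD'}=\mathbb U\Big[W_i\Big\{A(X_i)+G(X_j)\,DJ_k(X_i-X_j)-\frac{A(X_i)}{\hat p(X_i)}J_k(X_i-X_j)\Big\}\Big], \tag{4.1}$$

$$\hat\Gamma_{DD'}=\mathbb U\Big[W_iW_j\int w(x)\hat p(x)\,DJ_h(x-X_i)\,D'J_h(x-X_j)\,dx\Big], \tag{4.2}$$

$$\hat C_{DD'}=\mathbb U\big[(w\,D\hat f\,D'\hat f)(X_i)\big]+\hat\Lambda_{DD'}+\hat\Lambda_{D'D}+\hat\Gamma_{DD'}, \tag{4.3}$$

$$\hat B=\mathbb U\big[w(X_i)W_i\{2R_i-W_iJ_\ell(X_i-X_j)-W_jJ_h(X_i-X_j)\}\big]. \tag{4.4}$$

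A product is read as 0 if one of its factors is 0. If a division by 0 remains, we put $\hat\theta=0$.

To see where equation (4.1) comes from, smooth $r$ and integrate by parts. This turns $\Lambda_{DD'}$ into the mean of $R\,DT_k(Gp)(X)/p(X)$. We linearize the ratio about $p=\hat p$ and let the observation $X_j$ stand for $p$. The first two terms of equation (4.4) treat $1/p$ in the same way, and the third removes the contribution $\int wr^2$ of the pilot error. No local matrix is inverted at the bandwidths $h$, $k$ and $\ell$, so they may be smaller than the spacing of the design points.

**Theorem 3.** Let $s>2$ and $\beta\ge2$, and let $w$ be infinitely differentiable. For every $L$ and $\gamma>0$ there are constants $C_0$ and $n_0$ such that

$$P\big(\|\hat\theta-\theta\|_\infty>C_0n^{-\rho}\big)\le\gamma\qquad\text{for all }n\ge n_0\text{ and }P\in\mathcal P(s,\beta,L).$$

For fixed $m$ and $J^0$, the same constants serve for all $(s,\beta)$ in a compact subset of $(2,\infty)\times[2,\infty)$ on which $s+\beta\le m$.

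## 5. Implementation

The estimator $\hat\theta$ depends on $s$ and $\beta$ but not on $L$. One may simply take $s=4$ and $\beta=2$, or let the data choose. Each value of $\rho$ is attained at a smallest pair $(s,\beta)$, and these pairs are ordered. The choice is therefore one dimensional, and the method of Lepski (1991) applies.

Fix $\rho_0\in(0,1/2)$ and let $j_n=\lceil\log n\rceil$. For $j=0,\dots,j_n$ put

$$\rho_j=\rho_0+\frac{j}{j_n}\Big(\frac12-\rho_0\Big),\qquad t_j=\frac{\rho_j}{1-\rho_j},\qquad s_j=2+\frac{t_j(d+8)}4,\qquad\beta_j=\max\Big(2,\frac{t_jd}2\Big).$$

Use one integer $m\ge s_{j_n}+\beta_{j_n}$ throughout. Split the sample into $m_n=\lceil16\log\log n\rceil$ blocks of size $\lfloor n/m_n\rfloor$. For $j<j_n$, let $\tilde\theta_j$ be the co-ordinatewise median of the block estimates tuned to $(s_j,\beta_j)$. Let $\tilde\theta_{j_n}$ be the full sample estimate tuned to $(s_{j_n},\beta_{j_n})$.

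With $\tau_j=n^{-\rho_j}\log\log n$, define

$$\hat\jmath=\max\{j:\ \|\tilde\theta_j-\tilde\theta_i\|_\infty\le2\tau_i\ \text{ for all }i\le j\}.$$

Let $\hat H_{\rm ad}$ be the bandwidth (3.1) computed from $\tilde\theta_{\hat\jmath}$.

**Theorem 4.** Let $w$ be infinitely differentiable, and let $s>2$ and $\beta\ge2$ satisfy $\rho(s,\beta)\ge\rho_0$. For every $L$, uniformly over $\mathcal P(s,\beta,L)$,

$$\hat H_{\rm ad}=H_{\rm opt}\{I+O_p(n^{-\rho}\log\log n)\}.$$

If $\rho=1/2$, the factor $\log\log n$ can be omitted.

## 6. Conclusion

For smooth weights and the classes $\mathcal P(s,\beta,L)$ with $s>2$ and $\beta\ge2$, the accuracy of bandwidth selection is set by the slowest of three rates. They are the parametric rate, the rate for the curvature and the rate for the integrated variance. A PI selector built from U-statistics of order 2 attains this accuracy.

The results have some limits. As in Yang and Tschernig (1999), the target is the minimizer of the asymptotic risk; the minimizer of the exact risk is not studied. The third lower bound uses variance functions without a common modulus of continuity, so a Hölder bound on $g$ may allow a faster rate when that term is the slowest. We do not know whether the factor $\log\log n$ is necessary. Finally, the selectors were designed for their rates, and we have not examined them by simulation.

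## Appendix A

The simulations of Yang and Tschernig (1999) screen off the observations outside a cube, which corresponds to a discontinuous weight. We say that $w$ has bounded variation if $\int|w(x+y)-w(x)|\,dx=O(|y|)$ as $y\to0$. Put

$$\rho_1=\min\Big\{\frac13,\ \frac4{d+4}\Big\}.$$

**Theorem 5.** Let $s=4$ and $\beta=2$.

(a) Suppose that $w$ has bounded variation, and change $k$ in Section 4 to $n^{-\rho_1/3}$. Then, for every $L$, $\hat H=H_{\rm opt}\{I+O_p(n^{-\rho_1})\}$ uniformly over $\mathcal P(4,2,L)$.

(b) If $w$ is the indicator of a cube, part (b) of theorem 2 holds with $\rho_1$ in place of $\rho$.

The exponent $\rho_1$ exceeds both earlier exponents of Table 1 in every dimension.

## Appendix B

For $v>0$, let $\|\varphi\|_{C^v}$ be the largest supremum norm on $\mathbb R^d$ of the partial derivatives of $\varphi$ of order at most $\lfloor v\rfloor$, which are assumed continuous. For non-integer $v$, add the largest Hölder constant, with exponent $v-\lfloor v\rfloor$, of the derivatives of order $\lfloor v\rfloor$. The class $\mathcal P(s,\beta,L)$ consists of the models with the following properties.

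(a) On $\Omega$, we have $p\ge1/L$, and $p$ agrees with a function of $C^\beta$-norm at most $L$ (assumption 1).

(b) On $\Omega$, $f$ agrees with a function of $C^s$-norm at most $L$, and $g$ is continuous with $|g|\le L$. Also $B\ge1/L$ and $E(\epsilon^4)\le L$ (assumption 2).

(c) We have $q(M)\ge\|M\|^2/L$ for all non-negative definite $M\in\mathcal H$ (assumption 3).

For diagonal matrices, assumption 3 is a quantitative form of assumption 4 of Yang and Tschernig (1999). In the upper bounds, $f$ and $p$ denote the extensions in assumptions 1 and 2.

We write $x\lesssim y$ if $x$ is at most a constant times $y$ for large $n$, uniformly over the class. We write $x\ll y$ if $n^\gamma x\lesssim y$ for some $\gamma>0$; this relation absorbs powers of $\log n$. Throughout,

$$a=s-2,\qquad t=\rho/(1-\rho),\qquad\nu=n^{-\rho}.$$

Taylor's formula gives, for $0<v\le m$,

$$\|\Delta_\eta\varphi\|_\infty+\|\varphi-T_\eta\varphi\|_\infty\lesssim\eta^v\|\varphi\|_{C^v}. \tag{B.1}$$

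*Proof of theorem 1.* The inequality $F(M)\le F(I)$ bounds $\|M\|$ from above and $|M|$ from below. Hence the minimum is attained, and every minimizer lies in a fixed compact convex set $\{M\in\mathcal H:\gamma I\le M\le\gamma^{-1}I\}$. The second derivative of $|M|^{-1/2}$ in a symmetric direction $N$ is

$$|M|^{-1/2}\big[\tfrac14\{\operatorname{tr}(M^{-1}N)\}^2+\tfrac12\operatorname{tr}(M^{-1}NM^{-1}N)\big].$$

So $F$ is strongly convex on that set, and its minimizer is unique.

Let $F'$ and $M'$ correspond to another pair $(q',B')$. The gradients within $\mathcal H$ satisfy $\nabla F(M)=\nabla F'(M')=0$, whence

$$\|M'-M\|^2\lesssim\langle\nabla F(M')-\nabla F'(M'),\,M'-M\rangle\lesssim(\|q-q'\|+|B-B'|)\,\|M'-M\|.$$

Equation (2.2) follows by differentiating $F(\kappa M)$ at $\kappa=1$. ∎

Fix an open set $V\supset S$ whose closure lies in $\Omega$. For large $n$, the statistics (4.1)–(4.4) involve $\hat f$ and $\hat p$ only on $V$, so we may redefine $\hat f$ outside $V$. Put $\delta=p/\hat p-1$ on $V$.

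**Lemma 1.** For every $\gamma>0$ and large $n$, the following bounds hold with probability at least $1-\gamma$, with constants that may depend on $\gamma$. First,

$$\|r\|_{C^s}\lesssim1,\qquad\|\partial^\alpha r\|_\infty\lesssim b^{s-|\alpha|}\quad(|\alpha|\le s),\qquad\|\hat f\|_{C^4}\lesssim1+b^{a-2}.$$

Secondly, on $V$ we have $\hat p\ge1/(2L)$ and $\hat p+|\nabla\hat p|\lesssim1$, and for $|\alpha|\le2$

$$|\partial^\alpha\delta|\lesssim c^{\beta-|\alpha|}\log n,\qquad\int_V\delta^2\lesssim c^{2\beta},\qquad\int_V(\partial^\alpha\hat p)^2\lesssim1 .$$

*Proof.* Fix a cube in $\Omega$ and one group. The group size $n'$ satisfies $n'b^d\asymp b^{-2s}$. Use monomials in co-ordinates rescaled to the unit cube, and divide the normal equations by $n'b^d$. The Gram matrix then has an expectation with eigenvalues bounded away from 0 and $\infty$, and its entries have variance $O(b^{2s})$.

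Subtract a Taylor polynomial of $f$ from the responses. The right-hand side of the normal equations then has second moment $O\{b^{2s}+(n'b^d)^{-1}\}=O(b^{2s})$. Thus, with probability at least $3/4$, the fit is within a constant times $b^s$ of $f$ on the whole cube. By Hoeffding's inequality, the median fails to be so with probability at most $\exp(-\log^2n/8)$. There are $O(n)$ cubes, so with probability tending to 1 the bound holds on all of them.

Let $e=\tilde f-f$ on these cubes and $e=0$ elsewhere. On $V$ we have $\hat f=T_bf+T_be$, and we take this as the definition of $\hat f$ outside $V$. For each $\alpha$, $\|\partial^\alpha T_be\|_\infty\lesssim b^{s-|\alpha|}$. Considering increments shorter and longer than $b$ separately gives $\|T_be\|_{C^s}\lesssim1$. Moreover $\|T_bf\|_{C^s}\lesssim1$. The bound $b^{s-|\alpha|}$ holds for $\partial^\alpha(f-T_bf)$ when $|\alpha|\le s$ and for $\partial^\alpha T_bf$ when $|\alpha|>s$. This proves the first set of bounds.

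At each point of $V$, $\partial^\alpha\hat p$ has bias $O(c^{\beta-|\alpha|})$ and variance $O(n^{-1}c^{-d-2|\alpha|})=O(c^{2\beta-2|\alpha|})$. Markov's inequality gives

$$\int_V\{\partial^\alpha(\hat p-p)\}^2\lesssim c^{2\beta-2|\alpha|}$$

with probability as close to 1 as desired. Bernstein's inequality on a grid of polynomial size gives $\sup_V|\partial^\alpha(\hat p-p)|\lesssim c^{\beta-|\alpha|}\log n$ with probability tending to 1. The second set of bounds follows from $\beta\ge2$ and the quotient rule. ∎

**Lemma 2.** Suppose that $\|\varphi\|_{C^a}+\|\psi\|_{C^\beta}\lesssim1$ and that $\|\partial^\alpha\varphi\|_\infty\lesssim\omega h^{-|\alpha|}$ for $|\alpha|\le a$. Then $\|\Delta_h(\varphi\psi)\|_\infty\lesssim h^a+\omega h^\beta$.

*Proof.* Let $\pi_1$ and $\pi_2$ be the Taylor polynomials of $\varphi$ and $\psi$ at $x$, of degrees $\lfloor a\rfloor$ and $\lfloor\beta\rfloor$. Within distance $O(h)$ of $x$ we have $|\pi_1|\lesssim\omega$, and so

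$$\varphi\psi-\pi_1\pi_2=(\varphi-\pi_1)\psi+\pi_1(\psi-\pi_2)=O(h^a+\omega h^\beta).$$

The operator $\Delta_h$ annihilates $\pi_1\pi_2$, whose degree is at most $m$. ∎

**Lemma 3.** Put $\zeta=(b^ac^\beta+b^sc^{\beta-2})\log n$. Then $k\le h\le b$ and

$$\max(h^{2a},\,h^{4\beta},\,k^{a+\beta},\,k^{2\beta},\,\ell^\beta,\,c^{2\beta})\le\nu,\qquad b^{4a}\ll\nu, \tag{B.2}$$

$$b^sk^\beta\ll\nu,\qquad n^{-1/2}h^{-2}b^a\ll\nu, \tag{B.3}$$

$$\zeta\lesssim b^a,\qquad\zeta\ll c^\beta,\qquad b^a\zeta\ll\nu. \tag{B.4}$$

*Proof.* Definition (3.2) and $\beta\ge2$ give

$$t\le1,\qquad4a\ge t(d+8),\qquad2\beta\ge td,\qquad\beta\ge2t .$$

Also $\nu=h^{t(d+8)/2}=k^{t(d+4)/2}=\ell^{td/2}$. These relations, together with $2\beta/(2\beta+d)\ge\rho$ and $4a/(2s+d)>\rho$, yield expression (B.2).

Since $s>2$ and $\beta \ge 2$,

$$b^s\ll n^{-2/(d+4)}\le\min\{c^2,\ \nu^{4/(d+4)}\}. \tag{B.5}$$

As $k^\beta\le k^{td/2}=\nu^{d/(d+4)}$, the first part of expression (B.3) follows.

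Next let $a_0=t(d+8)/4\le a$ and $s_0=a_0+2$. Then $\rho=4a_0/(4s_0+d)$ and $h=n^{-2/(4s_0+d)}$, so $k\le h\le b$. Because $a/(2s+d)\ge a_0/(2s_0+d)$, the second part of expression (B.3) follows from

$$\frac12-\frac{4+4a_0}{4s_0+d}+\frac{a_0}{2s_0+d}=\frac{d(d+4)}{2(4s_0+d)(2s_0+d)}>0 .$$

The first part of expression (B.4) is immediate, and the second follows from inequality (B.5). For the third, note that $b^{2a}c^\beta\ll\nu$ by expression (B.2), and that

$$b^{2a+2}c^{\beta-2}\le\max(b^{2a}c^\beta,\ b^{2a+\beta}).$$

Finally, $2a+\beta\ge t(d+4)$ gives

$$\frac{2a+\beta}{2s+d}>\frac{2a+\beta}{2a+\beta+d+4}\ge\frac t{1+t}=\rho,$$

so that $b^{2a+\beta}\ll\nu$. ∎

*Proof of theorem 3.* We condition on the first half of the sample and assume the bounds of lemma 1. Put $u=r(1+\delta)$. For $\varphi$ supported in $V$ we have $E\{W\varphi(X)\}=\int u\varphi$, and $E(W^4\mid X)\lesssim1$ on $V$. Leibniz's rule and expression (B.4) give, on $V$,

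$$|D(r\delta)|\lesssim\zeta,\qquad|Du|\lesssim b^a,\qquad|u|\lesssim b^s.$$

For any kernel $\kappa(Z_1,Z_2)$, Hoeffding's decomposition gives

$$\operatorname{var}(\mathbb U\kappa)\lesssim n^{-1}E\{E(\kappa\mid Z_1)^2+E(\kappa\mid Z_2)^2\}+n^{-2}E(\kappa^2). \tag{B.6}$$

The first term of equation (4.3) is unbiased for $\int wp\,D\hat f\,D'\hat f$ and has variance $O(n^{-1})$. We treat the other terms in turn, omitting subscripts. Steps 1–3 use only the boundedness of $w$, and step 1 holds for any $k\to0$.

*Step 1: the linear term.* Put $A^*=DT_k(Gp)$, so that $A^*=A+DT_k(G\hat p\delta)$. Since $T_kp/\hat p=1+\delta-\Delta_k^2p/\hat p$,

$$E(\hat\Lambda)=\int u\Big(A+A^*-\frac{A\,T_kp}{\hat p}\Big)=\int uA^*-\int uA\delta+\int\frac{uA\,\Delta_k^2p}{\hat p}.$$

Substitute $u=r+r\delta$ in the first two integrals on the right. The terms $\pm\int r\delta A$ cancel, and integration by parts leaves

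$$E(\hat\Lambda)-\Lambda=-\int\Delta_k(Gp)\,\Delta_kDr+\int G\hat p\delta\;T_kD(r\delta)-\int r\delta^2A+\int\frac{uA\,\Delta_k^2p}{\hat p}.$$

The second integral is $O(\zeta c^\beta\log n)$, which is $O(\nu)$ by lemma 3. Inequality (B.1) therefore gives

$$|E(\hat\Lambda)-\Lambda|\lesssim k^a\|\Delta_k(Gp)\|_1+b^s\|A\|_1(c^{2\beta}\log^2n+k^\beta)+\nu. \tag{B.7}$$

The kernel in equation (4.1) has the conditional means

$$E(\kappa\mid Z_1)=W_1(A+A^*-A\,T_kp/\hat p)(X_1),$$

$$E(\kappa\mid Z_2)=\int uA+\{G\,T_kDu-T_k(uA/\hat p)\}(X_2).$$

Since $\|A\|_\infty\lesssim k^{-2}$, we also have $E(\kappa^2)\lesssim k^{-d-4}$. By inequality (B.6) and Young's inequality,

$$\operatorname{var}(\hat\Lambda)\lesssim n^{-1}(1+\|A\|_2^2+\|A^*\|_2^2)+n^{-2}k^{-d-4}. \tag{B.8}$$

*Step 2: the quadratic term.* We have $E(\hat\Gamma)=\int w\hat p\;T_hDu\;T_hD'u$. Replacing $\hat p$ by $p$ and $u$ by $r$ changes this by $O(b^{2a}c^\beta\log n+b^a\zeta)=O(\nu)$. Next,

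$$Dr\,D'r-T_hDr\;T_hD'r=D'r\,\Delta_h^2Dr+Dr\,\Delta_h^2D'r-\Delta_h^2Dr\;\Delta_h^2D'r .$$

Integrate against $wp$, and in each of the first two terms move one $\Delta_h$ to the other factor. As $\|\Delta_hDr\|_\infty\lesssim h^a$ and $h^{2a}\le\nu$,

$$|E(\hat\Gamma)-\Gamma|\lesssim h^a\max_D\|\Delta_h(wp\,Dr)\|_1+\nu. \tag{B.9}$$

The kernel in equation (4.2) satisfies

$$E(\kappa\mid Z_1)=W_1\,DT_h(w\hat p\,T_hD'u)(X_1)=O(|W_1|h^{-2}b^a),$$

and similarly given $Z_2$. It is $O(|W_1W_2|h^{-d-4})$ and vanishes unless $|X_1-X_2|\lesssim h$, so $E(\kappa^2)\lesssim h^{-d-8}$. By expression (B.3) and the definition of $h$,

$$\operatorname{var}(\hat\Gamma)\lesssim n^{-1}h^{-4}b^{2a}+n^{-2}h^{-d-8}\lesssim\nu^2 .$$

*Step 3: the variance functional.* Since $E(R^2\mid X)=(g^2+r^2)(X)$ and $2p/\hat p-p^2/\hat p^2=1-\delta^2$,

$$E(\hat B)=\int w(g^2+r^2)\Big(1-\delta^2+\frac{p\,\Delta_\ell^2p}{\hat p^2}\Big)-\int wu\,T_hu .$$

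The first integral is $B+\int wr^2+O(c^{2\beta}+\ell^\beta)$. The second is $\int wr\,T_hr+O(b^{2s}c^\beta\log n)$. By expression (B.2),

$$|E(\hat B)-B|\lesssim\Big|\int wr\,\Delta_h^2r\Big|+\nu. \tag{B.10}$$

Both conditional means of the kernel in equation (4.4) have bounded second moments, and $E(\kappa^2)\lesssim\ell^{-d}+h^{-d}$. Hence $\operatorname{var}(\hat B)\lesssim n^{-1}+n^{-2}\ell^{-d}\lesssim\nu^2$.

*Step 4: use of the smoothness of $w$.* The function $Gp$ is bounded in $C^{\min(a,\beta)}$. Hence

$$k^a\|\Delta_k(Gp)\|_1\lesssim k^{2a}+k^{a+\beta}\lesssim\nu .$$

Lemma 1 and Leibniz's rule give $\|A\|_2+\|A^*\|_2\lesssim1+b^{a-2}$. Thus $b^s\|A\|_1\lesssim b^s+b^{2a}$, and bound (B.7) is $O(\nu)$ by expressions (B.2) and (B.3). Since $b^{a-2}\le h^{-2}b^a$ and $n^{-2}k^{-d-4}=\nu^2$, bound (B.8) is $O(\nu^2)$.

Apply lemma 2 with $\varphi=Dr$, $\psi=wp$ and $\omega=b^a$, which is allowed because $h\le b$. Then bound (B.9) is at most a constant times

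$$h^{2a}+h^ah^\beta b^a+\nu\lesssim\nu+\nu^{1/2}\nu^{1/4}\nu^{1/4}.$$

The integral in bound (B.10) equals $\int\Delta_h(wr)\,\Delta_hr=O(h^{2s})=O(\nu)$.

All conditional biases and standard deviations are therefore $O(\nu)$, and Chebyshev's inequality gives the theorem. For fixed $m$, the constants in inequality (B.1) and lemmas 1 and 2 are locally uniform in $(s,\beta)$. The gaps between exponents in the relations $\ll$ are bounded below by positive continuous functions of $(s,\beta)$. This proves the last assertion. ∎

*Proof of theorem 2, part (a).* Setting negative eigenvalues to 0 is the Hilbert–Schmidt projection onto the convex cone of non-negative forms, and this cone contains $q$. So theorem 3 gives $\|\hat q-q\|+|\hat B-B|=O_p(\nu)$. With probability tending to 1, both $(q,B)$ and $(\hat q,\hat B)$ satisfy the conditions of theorem 1 for a fixed $L_1$. The Lipschitz property and the eigenvalue bounds complete the proof. ∎

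For the lower bounds, let $P_0$ be the model with uniform density $p_0$ on $\Omega$, $f_0(x)=|x|^2/2$ on $\Omega$, $g=1$ and normal errors. Its form $q(M)=(\operatorname{tr}M)^2p_0\int w$ satisfies assumption 3 for large $L$. For a model $P$, write $M_P=M(q,B)$ and $\Theta(P)=q(I)/B$.

**Lemma 4.** Let $\Pi_0$ and $\Pi_1$ be priors on $\mathcal P(s,\beta,L)$, with $f=f_0$ under $\Pi_0$. Suppose that the two mixture laws of the sample are within total variation distance $0.1$. Suppose also that there are sets with $\Pi_0(\mathcal A_0)\ge0.9$ and $\Pi_1(\mathcal A_1)\ge0.5$ such that $|\Theta(P)-\Theta(P')|\gtrsim\tau$ for all $P'\in\mathcal A_0$ and $P\in\mathcal A_1$. Then, for some $\gamma>0$, every selector satisfies

$$\sup_P P(\|H_{\rm opt}^{-1}\tilde H-I\|\ge\gamma\tau)\ge0.15 .$$

*Proof.* If $P'$ has $f=f_0$, its form $q$ depends on $M$ only through the trace. The arithmetic–geometric mean inequality then shows that $M_{P'}=\kappa I$, with $\kappa\asymp1$.

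Put $\Phi_P(M)=q(M)|M|^{1/2}/B$, with $q$ and $B$ those of $P$. Equation (2.2) gives $\Phi_P(M_P)=\Phi_{P'}(M_{P'})$. Therefore

$$\kappa^{2+d/2}|\Theta(P)-\Theta(P')|=|\Phi_P(M_{P'})-\Phi_P(M_P)|\lesssim\|M_P-M_{P'}\|.$$

So the sets $\{M_P:P\in\mathcal A_0\}$ and $\{M_P:P\in\mathcal A_1\}$ are at distance $\gtrsim\tau$.

By theorem 1, the relative error is comparable with $\|n^{2/(d+4)}\tilde H-M_P\|$. Let $\pi$ be the supremum in the statement, for a small $\gamma$. Consider the event that $n^{2/(d+4)}\tilde H$ is nearer to the first set than to the second. It has probability at least $0.9-\pi$ under the first mixture and at most $0.5+\pi$ under the second. Hence $0.4-2\pi\le0.1$. ∎

*Proof of theorem 2, part (b).* We apply lemma 4 once for each term of equation (3.2). All errors are normal, and we use only that $w$ is bounded and is bounded away from 0 on a ball. Below, $\gamma$ is a small constant, and the constants in the divergence bounds do not depend on it. All the models belong to $\mathcal P(s,\beta,L)$ for a fixed large $L$ and all large $n$.

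*Step 1: the rate $n^{-1/2}$.* Compare $P_0$ with the model in which $g^2=1+\gamma n^{-1/2}$. The Kullback–Leibler divergence of the samples is $O(\gamma^2)$, and $\Theta$ changes by an amount of order $n^{-1/2}$.

In the next two steps, $Q_1,\dots,Q_N$ are $N\asymp\eta^{-d}$ disjoint cubes of side $\eta$ in the ball. For a smooth function $\psi$ with compact support in $(0,1)^d$, we write $\psi_j$ for its copy on $Q_j$, rescaled in the argument only.

*Step 2: the rate $n^{-4a/(4s+d)}$.* Let $\eta=\gamma n^{-2/(4s+d)}$ and $\psi\not\equiv0$, and let $\Pi_0$ be the point mass at $P_0$. Let the $\lambda_j$ be independent, with a symmetric law on finitely many non-zero points that has the standard normal moments of orders less than $m_0=d+2$. Gauss–Hermite quadrature with a large even number of nodes provides such a law. Under $\Pi_1$, take

$$p=p_0,\qquad f=f_0+\varphi,\qquad g^2=1-\mu^2,$$

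where $\varphi=\eta^s\sum_j\lambda_j\psi_j$ and $\mu=\eta^s\sum_j\psi_j$. Then $\|\varphi\|_{C^s}\lesssim1$ and $\|\varphi\|_{C^2}\to0$. The value of $B$ does not increase, and $q(I)$ changes by

$$2d\,p_0\int w\operatorname{tr}\nabla^2\varphi+p_0\int w(\operatorname{tr}\nabla^2\varphi)^2. \tag{B.11}$$

The first term is symmetrically distributed and the second is $\gtrsim\eta^{2a}$. So $\Theta(P)-\Theta(P_0)\gtrsim\eta^{2a}$ with probability at least $1/2$.

Let $\mathsf h_i$ be the Hermite polynomials that are orthonormal under the standard normal law. By Mehler's formula, the ratio of the $N(\lambda\mu,1-\mu^2)$ density to the $N(0,1)$ density at $z$ is $\sum_{i\ge0}\mu^i\mathsf h_i(\lambda)\mathsf h_i(z)$. With $\lambda'$ an independent copy of $\lambda$, the $\chi^2$-divergence of the mixture from the law of the sample under $P_0$ therefore satisfies

$$1+\chi^2=E\Big(1+\sum_j\Xi_j\Big)^n\le\prod_jE\exp(n\Xi_j),$$

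where

$$\Xi_j=p_0\int_{Q_j}\sum_{i\ge1}\mu(x)^{2i}\,\mathsf h_i(\lambda_j)\mathsf h_i(\lambda_j')\,dx .$$

By Cramér's inequality, the $\mathsf h_i$ are bounded on bounded sets, uniformly in $i$. Also $E\{\mathsf h_i(\lambda_j)\}=0$ for $1\le i<m_0$. Hence $|\Xi_j|\lesssim\eta^{2s+d}$ and $E(\Xi_j)\lesssim\eta^{2m_0s+d}$. Hoeffding's lemma gives

$$\log(1+\chi^2)\lesssim n\eta^{2m_0s}+n^2\eta^{4s+d}=o(1)+\gamma^{4s+d}.$$

Lemma 4 applies with $\tau=\eta^{2a}$.

*Step 3: the rate $n^{-2\beta/(2\beta+d)}$.* By step 1 we may assume that $d>2\beta$. Let $\eta=\gamma n^{-2/(2\beta+d)}$ and $\tau=\eta^\beta$. Choose smooth functions $\psi$ and $\xi\not\equiv0$, compactly supported in $(0,1)^d$, such that

$$\int\psi=0,\qquad0\le\xi\le\tfrac12,\qquad\psi=1\text{ on the support of }\xi .$$

Under both priors, $f=f_0$ and $g^2=1+\sum_j\lambda_j\xi_j$, with independent signs $\lambda_j$. Under $\Pi_0$, take $E(\lambda_j)=\tau$ and $p=p_0$. Under $\Pi_1$, take $E(\lambda_j)=0$ and $p=p_0(1+\tau\sum_j\lambda_j\psi_j)$, which is a density with bounded $C^\beta$-norm.

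Here $\Theta=d^2\int wp/B$. Under either prior, $B$ and $\int wp$ have standard deviation $O(\eta^{d/2})=o(\tau)$. The mean of $\int wp$ is the same under both priors, whereas the means of $B$ differ by $\tau\sum_j\int w\xi_j\gtrsim\tau$. This gives the separation in lemma 4.

Record for each observation which cube, if any, contains it. Since $\int\psi=0$, these labels are independent of the signs and have the same law under both priors. Given the labels, the data in different cubes are independent, and the data outside the cubes have the same law under both priors.

Let $n_j$ be the number of observations in $Q_j$, and let $\phi_\lambda(y\mid x)$ be the conditional density of $Y$ there when $\lambda_j=\lambda$. If $n_j=1$, the two mixture densities of the observation are the same constant times

$$\sum_{\lambda=\pm1}(1+\lambda\tau)\,\phi_\lambda(y\mid x)\qquad\text{and}\qquad\sum_{\lambda=\pm1}\{1+\lambda\tau\psi_j(x)\}\,\phi_\lambda(y\mid x).$$

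They are equal, because at each $x$ either $\psi_j(x)=1$ or $\phi_1(\cdot\mid x)=\phi_{-1}(\cdot\mid x)$.

If $n_j\ge2$, we bound the Kullback–Leibler divergence by that of the joint laws of $\lambda_j$ and the data. The sign and each design point contribute $O(\tau^2)$, and the responses contribute nothing. The divergence for the cube is thus $O\{(1+n_j)\tau^2\}$. The total divergence is at most a constant times

$$\tau^2\sum_jE\{n_j(n_j-1)\}\lesssim n^2\eta^{2\beta+d}=\gamma^{2\beta+d}.$$

Pinsker's inequality and lemma 4 finish the proof. ∎

*Proof of theorem 4.* We have $\rho(s_j,\beta_j)=\rho_j$, and the pairs $(s_j,\beta_j)$ lie in a fixed compact subset of $(2,\infty)\times[2,\infty)$. Let $j^*$ be the largest $j$ with $\rho_j\le\rho$. For $j\le j^*$, equation (3.2) gives $s_j\le s$ and $\beta_j\le\beta$. Hence $\mathcal P(s,\beta,L)\subset\mathcal P(s_j,\beta_j,L')$, with $L'$ independent of $j$.

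By theorem 3, each block estimate for such a $j$ has error $\lesssim m_n^{1/2}n^{-\rho_j}=o(\tau_j)$ with probability at least $3/4$. For $j\le j^*$ with $j<j_n$, Hoeffding's inequality then gives

$$P(\|\tilde\theta_j-\theta\|_\infty>\tau_j)\le\exp(-m_n/8)\le(\log n)^{-2}.$$

If $j^*=j_n$, the probability for $j=j_n$ tends to 0 by theorem 3. So, with probability tending to 1, $\|\tilde\theta_j-\theta\|_\infty\le\tau_j$ for all $j\le j^*$.

On this event $\hat\jmath\ge j^*$, because the $\tau_j$ decrease. Consequently

$$\|\tilde\theta_{\hat\jmath}-\theta\|_\infty\le3\tau_{j^*}\le3e^{1/2}n^{-\rho}\log\log n .$$

If $\rho=1/2$, then $\hat\jmath=j_n$ on this event, and theorem 3 gives the error $O_p(n^{-1/2})$. We pass to the bandwidth as in the proof of theorem 2, part (a). ∎

*Proof of theorem 5.* (a) Now $a=\beta=2$ and $k^3=n^{-\rho_1}$. Checking $d\le8$ and $d\ge8$ separately gives

$$\rho_1\le\min\{\rho,\ 1/3,\ 6/(d+10)\}.$$

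It follows that

$$\nu\le k^3,\qquad nk^9\ge1,\qquad n^2k^{d+10}\ge1,\qquad b^4\ll k^2 .$$

Also $b^2\ll h$, by the definitions of $b$ and $h$. Only step 4 in the proof of theorem 3 has to be replaced.

The identity

$$\Delta_\eta(w\varphi)(x)=w(x)\Delta_\eta\varphi(x)+\int J^0_\eta(y)\{w(x)-w(x-y)\}\varphi(x-y)\,dy$$

gives

$$\|\Delta_\eta(w\varphi)\|_1\lesssim\eta^2\|\varphi\|_{C^2}+\eta\|\varphi\|_\infty .$$

Therefore $\|\Delta_k(Gp)\|_1\lesssim k$ and $\|\Delta_h(wp\,Dr)\|_1\lesssim h^2+hb^2\lesssim h^2$.

The functions $G\hat p$ and $Gp$ have bounded variation, uniformly, since each is $w$ times a function that is bounded and has bounded gradient on $V$. As $\int DJ_k=0$, both $A$ and $A^*$ have $L^1$-norm $O(k^{-1})$. Their supremum norms are $O(k^{-2})$, so $\|A\|_2^2+\|A^*\|_2^2\lesssim k^{-3}$.

Bound (B.7) is thus at most a constant times

$$k^3+b^4k^{-1}(c^4\log^2n+k^2)+\nu\lesssim k^3,$$

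and bound (B.8) is at most a constant times

$$n^{-1}k^{-3}+n^{-2}k^{-d-4}\lesssim k^6 .$$

Bound (B.9) is $O(h^4+\nu)=O(\nu)$, and bound (B.10) is $O(b^8+\nu)=O(\nu)$. Hence $\hat\theta-\theta=O_p(n^{-\rho_1})$, and we conclude as for theorem 2, part (a).

(b) Step 3 of the proof of theorem 2, part (b), gives the exponent $4/(d+4)$ when $d>4$. It remains to obtain the exponent $1/3$. We take the cube to be $[0,1]^d$; a rigid motion and a change of constants handle any other cube.

Choose a smooth $\psi$ supported in $(-1,1)$ with $\psi'(0)=-1$, and let $\eta=\gamma n^{-1/9}$. Compare $P_0$ with the model in which $f=f_0+\varphi$, where $\varphi(x)=\eta^4\psi(x_1/\eta)$. Then $\|\varphi\|_{C^4}\lesssim1$, and the Kullback–Leibler divergence of the samples is $O(n\eta^9)=O(\gamma^9)$. Since

$$\int w\operatorname{tr}\nabla^2\varphi=-\eta^3\psi'(0)=\eta^3,$$

expression (B.11) is at least $2d\,p_0\eta^3$, while $B$ is unchanged. Lemma 4 applies with $\tau=\eta^3\asymp n^{-1/3}$. ∎
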